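# DPZero without Conditioning: A Short Proof of a Dimension-Independent Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

DPZero, due to Zhang, Li, Thekumparampil, Oh, and He, is a private zeroth-order method whose error grows only logarithmically with the dimension when the Hessian has low effective rank. Its analysis conditions on the event that no finite difference is clipped, and most of the work goes into handling that conditioning. We give a short proof that treats clipping and finite differencing as one scalar error and bounds its fourth moment. The proof recovers the utility guarantee with the original parameters and constants. It also removes the bounded-loss hypothesis and the logarithm of the dimension. We prove privacy directly for $\varepsilon\le 8\log(e+\varepsilon/\delta)$. The original statement asserts privacy for every $\varepsilon$. We show that this is false, that the constant $8$ is sharp, and that a small change to the noise covers the remaining range.

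## 1 Introduction

Zeroth-order methods can fine-tune a language model using forward passes alone [11]. Zhang et al. [14] made this approach differentially private. Their algorithm, DPZero, addresses the problem

$$
\min_{x\in\mathbb R^d}\; F_S(x):=\frac1n\sum_{i=1}^n f(x;\xi_i),
$$

where $S=\{\xi_i\}_{i=1}^n$ is a sensitive dataset and the losses are Lipschitz, smooth, and possibly nonconvex. Their main result [14, Theorem 3] bounds the expected squared gradient norm by $\tilde{\mathcal O}(\sqrt{r\log(1/\delta)}/(n\varepsilon))$, where $r$ is the effective rank of the Hessian. The dimension $d$ appears only inside a logarithm.

The obstacle is clipping. Its threshold must be far below the worst-case size of a finite difference, so it sometimes takes effect and biases the update. The proof in [14] separates the runs in which this happens from the rest. *Can one analyze the clipped update directly, without asking whether clipping occurred?* We show that one can.

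- We prove the utility guarantee of [14, Theorem 3] as stated (Corollary 4.1). The proof uses one elementary lemma, one error estimate, and one descent inequality. It needs no clipping events, union bound, smoothed objective, or concentration theorem.

- The same argument gives a stronger result (Theorem 1). The loss need not be bounded along the trajectory, and neither the error nor the clipping threshold depends on $d$.

- We prove the privacy guarantee from first principles for $\varepsilon\le8\log(e+\varepsilon/\delta)$. At $\delta=10^{-5}$, this covers every $\varepsilon\le130$. The restriction is the only respect in which we claim less than [14], and the unrestricted claim is false (Proposition C.1).

### 1.1 Related Works

**Zeroth-order optimization.** The descent argument that replaces $d$ by the trace of a Hessian bound comes from Malladi et al. [11] and Yue et al. [13]. It is used in [14], and we keep it. Viewing a finite difference as an inexact directional derivative is also an established idea; see Dvurechensky et al. [6]. Akiyama [2] recently used this decomposition under a weaker curvature condition, with mean-zero oracle noise and no clipping. Absorbing an error into the descent term by completing a square is standard for biased gradient methods [1].

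**Differentially private optimization.** The closest work is [14], which supplies the algorithm, the assumption, and our choices of stepsize and iteration count. We know of no shorter proof of its main theorem in the later literature. Chien et al. [5] follow its utility analysis. Liu et al. [10] and Ying et al. [12] bound clipping errors for related algorithms, but their estimates carry polynomial factors of $d$. Bao et al. [4] reduce clipping error by aggregating several directions. Gollapudi et al. [7] compute the mean of the clipped Gaussian estimator as the smoothing parameter tends to zero.

Treating clipping as a bias is familiar from first-order methods too [9]. Our contribution is to measure the *scalar* error in $L^4$, which controls both terms of the descent inequality with no loss in $d$. Our privacy proof is the moment generating function argument of Kairouz et al. [8], with its range of validity made explicit.

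## 2 Preliminaries

**Notation.** For a vector, $\|\cdot\|$ is the Euclidean norm. For a real random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. We write $y_+=\max\{y,0\}$, and $\operatorname{clip}_C$ denotes projection onto $[-C,C]$. Throughout,

$$
\Lambda=\log\Big(e+\frac\varepsilon\delta\Big),\qquad
\rho=\frac{\sqrt{r\Lambda}}{n\varepsilon},\qquad
\Delta=F_S(x_0)-\min_xF_S(x).
$$

### 2.1 Differential Privacy

Let $\varepsilon>0$ and $\delta\in(0,1)$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if

$$
\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in E)+\delta
$$

for every measurable $E$, whenever $S'$ is obtained from $S$ by replacing one sample.

### 2.2 Zeroth-Order Optimization

We use the assumption and algorithm of [14] unchanged.

**Assumption 2.1.** Every $f(\cdot;\xi)$ is $L$-Lipschitz and has an $\ell$-Lipschitz gradient. The function $F_S$ is twice differentiable and has a finite minimum. Some matrix $H\succeq0$ with $\|H\|_{\rm op}\le\ell$ and $\operatorname{tr}H\le r\|H\|_{\rm op}$ satisfies $-H\preceq\nabla^2F_S(x)\preceq H$ for all $x$.

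We may take $r\ge1$. Otherwise $H=0$, so $F_S$ is affine and bounded below, and its gradient vanishes.

> **Algorithm 1 (DPZero [14]).** The inputs are $S$, $x_0$, $\varepsilon$, $\delta$, an integer $T\ge1$, and $\alpha,\lambda,C>0$. Set $\sigma=4C\sqrt{2T\Lambda}/(n\varepsilon)$.
>
> For $t=0,\dots,T-1$, independently draw $u_t$ uniformly from the sphere $\sqrt d\,\mathbb S^{d-1}$ and $z_t\sim\mathcal N(0,\sigma^2)$. Compute
> $$
> s_t=\frac1n\sum_{i=1}^n\operatorname{clip}_C\Big(\frac{f(x_t+\lambda u_t;\xi_i)-f(x_t-\lambda u_t;\xi_i)}{2\lambda}\Big),\qquad x_{t+1}=x_t-\alpha(s_t+z_t)u_t .
> $$
> Return $x_\tau$, where $\tau$ is independent and uniform on $\{0,\dots,T-1\}$.

## 3 Conditioning on No Clipping Complicates the Analysis

The proof in [14] begins with three tools: concentration of measure on the sphere, an exact fourth-moment formula derived from the Beta distribution, and an identity expressing the mean of the unclipped estimator as the gradient of a smoothed objective. It then conditions step $t$ on the event that no sample is clipped at that step. This creates two problems.

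First, $u_t$ is no longer uniform after conditioning. Each term must be converted back to an unconditional expectation, and the inner product on the exceptional event is charged its worst-case value $L^2d$. This is the source of the $\log d$.

Second, different steps are conditioned on different events, so their inequalities do not telescope. They must be transferred to a common event, whose probability is controlled by a union bound over all samples and steps. The transfer uses an extra hypothesis, $\max_t|F_S(x_t)|\le B$.

Our argument needs none of the three tools and meets neither problem.

## 4 One Scalar Error Gives a Dimension-Independent Rate

The proof rests on two observations.

**Comparison with the directional derivative.** Clipping is $1$-Lipschitz and moves a number $y$ by exactly $(|y|-C)_+$. Hence $s_t$ differs from $u_t^\top\nabla F_S(x_t)$ by at most a Taylor remainder plus the average of $(|u_t^\top\nabla f(x_t;\xi_i)|-C)_+$. This holds for every $u_t$.

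**Fourth moments suffice.** In the descent inequality, $s_t$ multiplies $u_t^\top\nabla F_S(x_t)$, and $s_t^2$ multiplies $u_t^\top Hu_t$. Both factors have $L^2$ norms bounded independently of $d$. By Cauchy–Schwarz, one $L^4$ bound on the scalar error handles both products.

**Theorem 1.** *Let $\varepsilon>0$ and $\delta\in(0,1)$.*

*(i) If $\varepsilon\le8\Lambda$, then Algorithm 1 is $(\varepsilon,\delta)$-DP for every loss and every choice of $x_0,T,\alpha,\lambda,C$.*

*(ii) Suppose Assumption 2.1 holds, with no restriction on $\varepsilon$, and choose*

$$
\alpha=\frac1{4\ell(r+2)},\qquad
T=\Big\lceil\frac{r+2}{4\rho}\Big\rceil,\qquad
\lambda\le\frac{L\sqrt\rho}{\ell d},\qquad
C^2\ge4L^2\log\frac1\rho .
$$

*Then*

$$
\mathbb E\|\nabla F_S(x_\tau)\|^2\le\big(32\,\ell\Delta+3C^2+52L^2\big)\rho. \tag{1}
$$

*The algorithm computes $nT\le n+n^2\varepsilon\sqrt r$ finite differences.*

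These are the values of $\alpha$ and $T$ in [14], where $T$ is treated as an integer. Substituting the threshold chosen there gives the original bound.

**Corollary 4.1** (Utility guarantee of [14, Theorem 3]). *Suppose Assumption 2.1 holds, and take $\alpha$ and $T$ as above. Let $B\ge0$ be any number for which*

$$
\tilde L^2=L^2\log\frac{2\sqrt{2\pi}\,n^3\varepsilon^2(r+2)\big(d+8\ell B(r+2)/L^2\big)}{r\Lambda}
$$

*is positive, so that $C=4\tilde L$ is a valid threshold. With this $C$ and*

$$
\lambda\le\frac1{\ell d}\min\Big\{4(2-\sqrt2)\tilde L,\;L\sqrt{\rho/d}\Big\},
$$

*we have*

$$
\mathbb E\|\nabla F_S(x_\tau)\|^2\le\big(64(\ell\Delta+\tilde L^2)+2L^2\big)\rho .
$$

Both results are proved in Appendix B, using only the lemma in Appendix A.

**Remark 4.2.** The corollary does not require $B$ to bound the loss. Moreover, when $\rho<1$, taking $C=2L\sqrt{\log(1/\rho)}$ in (1) gives

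$$
\mathbb E\|\nabla F_S(x_\tau)\|^2\le\big(32\,\ell\Delta+12L^2\log(1/\rho)+52L^2\big)\rho .
$$

The dimension now affects only the choice of $\lambda$. Table 1 compares the two analyses.

*Table 1: Ingredients and conclusions of the two utility proofs.*

| | Zhang et al. [14] | This paper |
|---|---|---|
| Random directions | Concentration theorem and exact fourth moments | Jensen's inequality and a Gaussian integral |
| Finite differences | Taylor remainder and smoothed objective | Taylor remainder |
| Clipping | Two levels of conditioning and a union bound | Triangle inequality |
| Bounded loss | Assumed | Not needed |
| Logarithm in the threshold | Involves $d$ and $B$ | $\log(1/\rho)$ |

**Remark 4.3.** The experiments in [14] use Gaussian directions, whose analysis is left open there. Our proof covers them. Lemma A.1 holds for $u\sim\mathcal N(0,I_d)$, and the identity $\|u\|^2=d$ is used only to obtain (3). For Gaussian $u$, the $L^4$ norm of $\|u\|^2$ is $(d(d+2)(d+4)(d+6))^{1/4}\le d+3$. Theorem 1 therefore holds with $d+3$ in place of $d$.

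**Remark 4.4.** The claim of privacy for all $\varepsilon$ in [14] rests on a Gaussian composition bound quoted from [8]. That calibration cannot be valid for arbitrarily large $\varepsilon$, because the required noise is then of order $1/\sqrt\varepsilon$, as shown by Balle and Wang [3]. Appendix C shows that the failure also occurs for the single iterate that DPZero releases. To cover every $\varepsilon>0$, replace $\Lambda$ by $\max\{\Lambda,\varepsilon/8\}$ throughout, including in $\sigma$ and $\rho$. The proofs in Appendix B then apply word for word.

## 5 Conclusion

DPZero can be analyzed as descent along a random direction with an inexact directional derivative. Once the inexactness is bounded in $L^4$, clipping needs no further treatment. The bounded-loss hypothesis and the logarithm of the dimension both came from conditioning, and both disappear with it.

## A Technical Lemma

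We use the classical comparison of a spherical vector with a Gaussian by averaging over the radius.

**Lemma A.1.** *Let $u$ be uniform on $\sqrt d\,\mathbb S^{d-1}$. For $K>0$, $\|v\|\le K$, and $c\ge0$,*

$$
\mathbb E\big(|u^\top v|-c\big)_+^4\le3K^4e^{-c^2/(2K^2)}.
$$

*Proof.* By monotonicity and scaling, assume $\|v\|=K=1$. A standard Gaussian vector can be written as $Ru$, with $R\ge0$ independent of $u$ and $\mathbb ER^2=1$. The function $y\mapsto(\sqrt y-c)_+^4$ is convex on $[0,\infty)$, since its derivative $2y(1-c/\sqrt y)_+^3$ is nondecreasing. Let $\varphi$ be the standard normal density. Jensen's inequality in $R^2$ gives

$$
\mathbb E(|u^\top v|-c)_+^4\le\mathbb E(|Ru^\top v|-c)_+^4
=2\int_0^\infty y^4\varphi(y+c)\,dy\le3e^{-c^2/2},
$$

where the last step uses $\varphi(y+c)\le e^{-c^2/2}\varphi(y)$ for $y\ge0$. ∎

By symmetry, $\mathbb E[uu^\top]=I_d$. Write $H=\sum_jh_jv_jv_j^\top$ with $h_j\ge0$ and orthonormal $v_j$. The case $c=0$ of the lemma and the triangle inequality give

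$$
\|u^\top v\|_4\le3^{1/4}\|v\|,\qquad
\|u^\top Hu\|_2\le\sum_jh_j\|u^\top v_j\|_4^2\le\sqrt3\,\ell r. \tag{2}
$$

## B Proofs of Theorem 1 and Corollary 4.1

**Privacy guarantee.** Fix $\tau$ and the directions, which are independent of the data. The output is then a function of the scalars $y_t=s_t+z_t$. Let $P$ and $P'$ be their joint laws under neighboring datasets. Given $y_0,\dots,y_{t-1}$, the two laws of $y_t$ are Gaussian with variance $\sigma^2$, and their means differ by some $m_t$ with $|m_t|\le2C/n$. Under $P$,

$$
Z:=\log\frac{dP}{dP'}=\sum_{t<T}\frac{2m_tz_t+m_t^2}{2\sigma^2}.
$$

Integrating out $z_{T-1},\dots,z_0$ in turn shows that, for $\theta>0$,

$$
\mathbb E_Pe^{\theta Z}\le\exp\Big(\theta(\theta+1)\frac{T(2C/n)^2}{2\sigma^2}\Big)=\exp\Big(\frac{\theta(\theta+1)\varepsilon^2}{16\Lambda}\Big).
$$

Take $\theta=4\Lambda/\varepsilon$ and use $(1-e^{-w})_+\le w_+\le e^{\theta w}/\theta$. For every event $E$,

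$$
P(E)-e^\varepsilon P'(E)\le\mathbb E_P(1-e^{\varepsilon-Z})_+
\le\frac{\mathbb E_Pe^{\theta(Z-\varepsilon)}}{\theta}
\le\frac{\varepsilon}{4\Lambda}\,e^{\varepsilon/4-3\Lambda}\le\delta .
$$

The last step uses $\varepsilon\le8\Lambda$, $e^{-\Lambda}\le\delta/\varepsilon$, and $\Lambda\ge1$. ∎

**Utility guarantee.** Fix the current iterate $x=x_t$ and drop the index $t$. Until we sum over $t$, expectations are over the fresh pair $(u,z)$. Put

$$
a_i=u^\top\nabla f(x;\xi_i),\qquad a=\frac1n\sum_ia_i=u^\top\nabla F_S(x),\qquad G=\|\nabla F_S(x)\|=\|a\|_2 .
$$

*Step 1: the scalar error.* By smoothness, the $i$-th finite difference $D_i$ satisfies $|D_i-a_i|\le\ell\lambda\|u\|^2/2$. Since clipping is $1$-Lipschitz,

$$
|\operatorname{clip}_C(D_i)-a_i|\le|D_i-a_i|+|\operatorname{clip}_C(a_i)-a_i|\le\tfrac12\ell\lambda\|u\|^2+(|a_i|-C)_+ .
$$

Average over $i$ and apply Lemma A.1 with $K=L$ and $c=C$. As $3^{1/4}<3/2$,

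$$
\|s-a\|_4\le\eta:=\tfrac12\ell\lambda d+\tfrac32Le^{-C^2/(8L^2)}. \tag{3}
$$

*Step 2: descent.* The noise $z$ is centered and independent of $u$, and $\mathbb E[u^\top Hu]=\operatorname{tr}H\le\ell r$. Taylor's theorem and $\nabla^2F_S\preceq H$ therefore give

$$
\mathbb EF_S(x_{t+1})-F_S(x)\le-\alpha\,\mathbb E[as]+\frac{\alpha^2}2\,\mathbb E[s^2\,u^\top Hu]+\frac{\alpha^2\ell r\sigma^2}2 .
$$

By Cauchy–Schwarz, (2), and (3),

$$
\mathbb E[as]\ge G^2-G\eta,\qquad
\mathbb E[s^2\,u^\top Hu]\le\|s\|_4^2\,\|u^\top Hu\|_2\le(3^{1/4}G+\eta)^2\sqrt3\,\ell r\le3\ell r(G+\eta)^2 .
$$

Since $\alpha\ell r\le1/4$, the first two terms of the descent bound sum to at most

$$
\alpha\Big(-G^2+G\eta+\tfrac38(G+\eta)^2\Big)
=\frac\alpha2\Big(-G^2+13\eta^2-\tfrac14(G-7\eta)^2\Big)
\le\frac\alpha2\big(-G^2+13\eta^2\big).
$$

Now take total expectations, which are finite because $F_S$ is Lipschitz, and sum over $t$. This yields

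$$
\mathbb E\|\nabla F_S(x_\tau)\|^2\le\frac{2\Delta}{\alpha T}+\alpha\ell r\sigma^2+13\eta^2. \tag{4}
$$

*Step 3: the parameters.* If $\rho\ge1/2$, then (1) follows from $\|\nabla F_S\|^2\le L^2\le2L^2\rho$. Otherwise $(r+2)/(4\rho)>3/2$, so rounding it up multiplies it by at most $3/2$. Our choices then give

$$
\frac1{16\rho}\le\alpha\ell T\le\frac3{32\rho},\qquad r\sigma^2=32C^2T\rho^2,\qquad\eta\le2L\sqrt\rho .
$$

The three terms in (4) are thus at most $32\ell\Delta\rho$, $3C^2\rho$, and $52L^2\rho$, which proves (1). The bound on $nT$ follows from $r+2\le3r$ and $\Lambda\ge1$. ∎

**Proof of Corollary 4.1.** If $\rho\ge1/2$, use $\|\nabla F_S\|^2\le2L^2\rho$ again. Otherwise, the argument of the logarithm defining $\tilde L^2$ is at least $6\sqrt{2\pi}/\rho^2$, which exceeds both $1/\rho$ and $60>e^4$. Hence $C=4\tilde L$ and $\lambda$ satisfy the conditions of Theorem 1(ii), and $L^2\le\tilde L^2/4$. It follows that

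$$
3C^2+52L^2\le48\tilde L^2+13\tilde L^2\le64\tilde L^2,
$$

and (1) gives the claim. ∎

## C Privacy Fails for Very Large $\varepsilon$

This appendix explains the restriction in Theorem 1(i). The preceding proofs do not depend on it.

**Proposition C.1.**

*(i) Fix $\delta<1/2$. For every sufficiently large $\varepsilon$, some loss satisfies Assumption 2.1 and $|F_S|\le B$, yet Algorithm 1 with the parameters of Corollary 4.1 is not $(\varepsilon,\delta)$-DP.*

*(ii) Theorem 1(i) is false if $8$ is replaced by any constant $c>8$.*

*Proof.* Take $d=n=1$, $x_0=0$, and $f(x;\xi)=\xi h(x)$ with $\xi\in\{-1,1\}$. Let $P$ and $P'$ be the output laws for $\xi=-1$ and $\xi=1$, respectively. Since $u_t=\pm1$,

$$
x_t=\alpha W_t-\alpha\xi\sum_{j<t}\operatorname{clip}_C\Big(\frac{h(x_j+\lambda)-h(x_j-\lambda)}{2\lambda}\Big),
$$

where $W_t=-\sum_{j<t}z_ju_j$ is a random walk with $\mathcal N(0,\sigma^2)$ increments.

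(i) Set $L=\ell=r=H=1$, so that $\alpha=1/12$, and let $\varepsilon\to\infty$. Then $T\to\infty$, and eventually $T\le\varepsilon$ and $\lambda\le1$. Choose an odd, twice continuously differentiable $h$ with $0\le h'\le1$ and $|h''|\le1$ that equals $x$ on $[0,T+1]$ and is constant on $[T+3,\infty)$. All hypotheses hold with $B=T+3$. We have $C^2=\Theta(\log\varepsilon)$, so eventually $C\ge1$, and

$$
\sigma^2/T=32C^2\Lambda/\varepsilon^2=\mathcal O(\varepsilon^{-2}\log^2\varepsilon).
$$

Let $E=[\alpha T/4,\infty)$. For $\xi=1$ we have $x_t\le\alpha W_t$, so the Gaussian tail bound gives

$$
e^\varepsilon P'(E)\le\exp\big(\varepsilon-T/(32\sigma^2)\big)\to0 .
$$

For $\xi=-1$, Kolmogorov's maximal inequality gives $\max_{t\le T}|W_t|\le T/4$ with probability at least $1-16\sigma^2/T\to1$. On that event $|x_t|\le\alpha(t+T/4)\le T$, so every clipped difference of $h$ equals $1$. Thus $x_t=\alpha(t+W_t)\in E$ for all $t\ge T/2$. Therefore $P(E)-e^\varepsilon P'(E)\ge1/2-o(1)>\delta$.

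(ii) Take $h(x)=Cx$ and $\alpha=1$, so that $x_t=W_t-\xi Ct$. Since $c>8$, we can fix $T$ so large that $m=T-1$ and $\kappa=m/T$ satisfy $\kappa(c/2+c^2/16)>c$. Let $\Lambda\to\infty$ with $\varepsilon=c\Lambda$ and $\delta=\varepsilon/(e^\Lambda-e)=e^{-\Lambda+o(\Lambda)}$. Put

$$
y=\sqrt{2\kappa\Lambda},\qquad\mu=\frac{2C\sqrt m}\sigma=c\sqrt{\kappa\Lambda/8},\qquad b=Cm+y\sigma\sqrt m,\qquad E=[b,\infty).
$$

Let $Q$ be the standard normal upper tail. The outcome $\tau=m$ alone gives $P(E)\ge Q(y)/T$. Because $b\ge Cm$, the function $(b+Ct)/\sqrt t$ decreases on $(0,m]$. Hence

$$
P'(E)\le Q(y+\mu)\le e^{-y\mu-\mu^2/2}Q(y)=e^{-\kappa(c/2+c^2/16)\Lambda}\,Q(y).
$$

It follows that $P(E)-e^\varepsilon P'(E)\ge(1/T-o(1))\,Q(y)=e^{-\kappa\Lambda-o(\Lambda)}$. Since $\kappa<1$, this exceeds $\delta$ for large $\Lambda$. ∎
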